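# Minimax bounds for the complier causal hazard ratio under strongly dependent Frank-copula censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the complier causal hazard ratio (CCHR) can be estimated in the model of Crommen, Beyhum and Van Keilegom (2025) when the duration and censoring times are strongly dependent. We consider a Frank copula whose unknown parameter is at least a large number $\xi_0$, one continuous covariate, a known instrument propensity and a complier share of order $p\le 1/2$. The margins range over a fixed neighbourhood of a regular point at which they cross. Let $N=np^2$. Under a rank condition, the minimax error for the log CCHR is
$$(N\xi_0)^{-1/2}+N^{-5/6},$$
up to constants if $\xi_0\le N^{1/3}$ and up to a factor $\sqrt{\log N}$ otherwise. The root-$n$ rate can therefore be beaten when the dependence grows with $n$, but the exponent cannot exceed $5/6$. For fixed $p$ and fixed, sufficiently strong dependence, a large censored sample gives a smaller minimax error than an equally large sample of uncensored durations with known compliance types. We verify the rank condition for a range of log-logistic censoring models. For Weibull censoring it fails, and the rate stays at $N^{-1/2}$ however large $\xi_0$ is.

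## 1 Introduction

Two obstacles often arise together when the effect of a binary treatment $Z$ on a duration $T$ is studied: the treatment is endogenous, and the censoring time $C$ depends on $T$. Crommen, Beyhum and Van Keilegom (2025), henceforth CBV, address both. They use a binary instrument and assume, for compliers, a Cox model for $T$, a parametric model for $C$ and a parametric copula. Their Theorem 3 states that, at a fixed distribution, their estimator of the CCHR is asymptotically normal at rate $n^{-1/2}$.

One might expect that the best possible outcome is to recover the precision available without censoring or noncompliance. We show that this precision can be exceeded by an arbitrarily large factor, and we determine the limit of the improvement.

The motivating example is CBV's analysis of the Job Training Partnership Act (JTPA) study, which has a randomized instrument and one continuous covariate. Among 21 specifications they select a Frank copula with log-logistic censoring, and they estimate Kendall's tau at $0.812$. We ask what happens in this specification as Kendall's tau approaches one.

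### 1.1 Related literature

Zheng and Klein (1995) treat dependent censoring with a known copula. Czado and Van Keilegom (2023) estimate the association parameter with parametric margins, and Deresa and Van Keilegom (2024) allow a Cox margin. CBV combine the latter model with the complier weights of Abadie (2003). Other recent work changes or weakens the identifying assumptions (Lo and Wilke, 2022; Willems et al., 2025; Gueye et al., 2026; Shih et al., 2026; Tedesco, 2026). To our knowledge, this literature contains no minimax bound that is uniform in the strength of dependence, and no rate faster than $n^{-1/2}$ for a hazard ratio. That censoring can help is known in the Koziol–Green model, where the gain is a constant factor (Csörgő and Faraway, 1998).

The closest rates come from edge estimation. Amiri and Dachian (2020) show that a transition of width $\delta$ in a parametric Poisson intensity can be located at rate $\sqrt{\delta/n}$, until the rate $1/n$ is reached. Kuchelmeister and van de Geer (2023) find the same behaviour, up to logarithms, in binary regression with small noise. For linear functionals of a sharp boundary of smoothness $s$, the optimal rate is $n^{-(s+1/2)/(s+1)}$ (Korostelev and Tsybakov, 1993; Gayraud, 1997; Reiß and Selk, 2017).

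We borrow two ideas from the latter works: correcting a pilot boundary with the observations near it, and using independent bumps in the lower bound. Our edge has an unknown width, is mixed with noncompliers, and is tied to the surrounding density through the baseline hazard. The last feature changes the exponent. Our boundaries satisfy only a uniform Lipschitz bound, yet the exponent is $5/6$ rather than $3/4$.

### 1.2 Approach

Under strong positive dependence, a complier who leaves observation at time $t$ almost always fails if $F_T(t\mid z,x)>F_C(t\mid z,x)$, and is almost always censored if the inequality is reversed. Each treatment arm therefore has an edge in the $(t,x)$ plane along which the margins cross. Both edges involve the same baseline hazard, so comparing them eliminates it. In the local setting of Section 2, this leads to three contributions.

(i) Under crossing and rank conditions, we construct an estimator with error $(N\xi_0)^{-1/2}+N^{-5/6}$, up to a logarithmic factor when $\xi_0>N^{1/3}$. The regression, censoring and copula parameters, the baseline hazard and the noncomplier distributions are all unknown.

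(ii) We prove the corresponding lower bound. It holds even if only the CCHR and a Lipschitz baseline hazard are unknown.

(iii) We show that the gain depends on the censoring family. It occurs for the log-logistic models of Lemma 1, whereas Weibull censoring with crossing margins gives the rate $N^{-1/2}$.

The exponent has a simple heuristic explanation. On a time block of length $b$, failures away from the edge determine the increments of the cumulative hazard to within $(b/N)^{1/2}$. A sharp edge determines its level to within $1/(Nb)$. These errors balance at $b=N^{-1/3}$, where they equal $N^{-2/3}$. Averaging over $N^{1/3}$ blocks gives $N^{-5/6}$.

### 1.3 Outline

Section 2 specifies the model, and Section 3 discusses what the crossing curves identify. The estimator is defined in Section 4 and the main results are stated in Section 5. All proofs are in the Supplementary Material that follows.

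## 2 The model

Let $W$ be a binary instrument, $X\in[0,1]$ a covariate and $A$ an administrative censoring time. We observe $n$ independent copies of $O=(Y,\Delta_1,\Delta_2,Z,X,W)$, where
$$Y=\min(T,C,A),\qquad \Delta_1=1\{Y=T\},\qquad \Delta_2=1\{Y=C\}.$$
Fix a horizon $\bar\tau$, an interval $J=[t_1,t_2]$ with $0<t_1<t_2<\bar\tau$, and a constant $M\ge 2e^{2\bar\tau}$. Let $p\in(0,1/2]$.

### 2.1 Potential outcomes

Let $G$ be the latent compliance type, with $G=co$ for compliers. We assume the following.

**(A1)** Given $X$, the potential durations and censoring times (indexed by treatment) and the potential treatments are jointly independent of $W$. There are no defiers. The propensity $\pi(x)=P(W=1\mid X=x)\in[1/M,1-1/M]$ is known.

**(A2)** $A\le\bar\tau$ is absolutely continuous and independent of $X$, $W$ and all potential variables jointly. Moreover, $P(Y>t_2)\ge 1/M$. We write $S_A(t)=P(A>t)$.

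**(A3)** $X$ has a density $f_X\le M$, and $P(G=co\mid X=x)f_X(x)=p\,w(x)$ for an $M$-Lipschitz function $w$ with values in $[1/M,M]$. On $\{G\ne co\}$, the pair $(\min(T,C),X)$ has a sub-density bounded by $M$.

No smoothness is required of the noncomplier distributions.

### 2.2 Model specification

Put $F(y)=1-\exp(-e^y)$. For compliers with $(Z,X)=(z,x)$, the distribution functions of $T$ and $C$ at time $t$ are
$$u=F\{g(t)+\alpha z+\beta x\},\qquad v=F\{\varphi_\eta(t,z,x)\}.$$
Here $g=\log\Lambda$, where $\Lambda(t)=\int_0^t\lambda$ is the baseline cumulative hazard, and $e^\alpha$ is the CCHR. The known function $\varphi$ is smooth in $(\eta,t,x)$ for $t>0$, with $\partial_t\varphi>0$. We write $\theta=(\alpha,\beta,\eta)$, and $f_T,f_C$ for the marginal densities. The margins are joined by the Frank copula
$$\mathcal C_\xi(u,v)=-\frac1\xi\log\Big\{1-\frac{(1-e^{-\xi u})(1-e^{-\xi v})}{1-e^{-\xi}}\Big\}.$$
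Its Kendall's tau satisfies $1-\tau\sim4/\xi$ as $\xi\to\infty$. Put
$$\delta=1/\xi,\qquad m=u-v,\qquad S=1-u-v+\mathcal C_\xi(u,v).$$
With $\zeta_1=\partial_u\mathcal C_\xi$ and $\zeta_2=\partial_v\mathcal C_\xi$, the two sub-densities of $\min(T,C)$ are $q_1=f_T(1-\zeta_1)$ and $q_2=f_C(1-\zeta_2)$.

Fix a centre $(\theta^*,\Lambda^*)$ such that $\lambda^*$ is Lipschitz and $1/M<\lambda^*<M$ on $[0,\bar\tau]$. Stars refer to this centre, which need not be the truth. For a radius $r>0$ that does not shrink with $n$, and for $\xi_0\ge1/r$, we assume:

**(A4)** $\lambda$ is continuous with values in $[1/M,M]$ on $[0,\bar\tau]$.

**(A5)** $|\theta-\theta^*|\le r$, $\sup_J|g-g^*|\le r$ and $\xi\ge\xi_0$.

Let $\mathcal P$ be the class of models satisfying (A1)–(A5). For a fixed $\gamma\in(0,1/2)$, the minimax error is
$$R_n=\inf\Big\{s>0:\ \inf_{\check\alpha}\sup_{P\in\mathcal P}P(|\check\alpha-\alpha|>s)\le\gamma\Big\},$$
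where the inner infimum is over all estimators.

## 3 Identification

### 3.1 Expectations for compliers

We use the sum of the two arm-specific weights in Theorem 3.1 of Abadie (2003),
$$\omega=\frac{(2Z-1)\{W-\pi(X)\}}{\pi(X)\{1-\pi(X)\}}.$$
For a bounded function $f$ of $(Y,\Delta_1,\Delta_2,Z,X)$, that result gives
$$E[\omega f]=p\sum_{z=0}^1\int_0^1E[f\mid Z=z,X=x,G=co]\,w(x)\,dx.\tag{1}$$
Indeed, given $X$, the weight contrasts $W=1$ with $W=0$, so always takers and never takers cancel.

### 3.2 Identifying the parameters from the crossing curves

The function
$$D(t,z,x)=g(t)+\alpha z+\beta x-\varphi_\eta(t,z,x)$$
has the same sign as $m$. We impose the following conditions at the centre.

**(C1)** $f_C^*$ is bounded for $t\le\bar\tau$. For some $t_0\in(0,t_1)$, $|D^*|$ is bounded away from zero for $t\le t_0$, and $\partial_xD^*>0$ for $t\in[t_0,\bar\tau]$.

**(C2)** $D^*(t,z,0)<0<D^*(t,z,1)$ for $t\in J$ and $z=0,1$.

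For small $r$ and $t\in J$, the equation $D(t,z,x)=0$ then has a unique root $x_z(t)$. Subtracting the equations for the two arms removes $g(t)$. The gradient of this difference with respect to $\theta$ is
$$\Gamma(t)=\partial_\theta D\{t,1,x_1(t)\}-\partial_\theta D\{t,0,x_0(t)\}.$$
Our rank condition ensures that the two curves determine $\theta$ locally.

**(C3)** The components of $\Gamma^*$ are linearly independent on $J$.

Let $\eta=(\eta_0,\eta_1,\eta_2,\nu)$ and $\ell=(\log t-\eta_0-\eta_1z-\eta_2x)/\nu$, with $\nu>0$. The Weibull model has $\varphi_\eta=\ell$. The log-logistic model has $\varphi_\eta=L(\ell)$, where $L(\ell)=\log\log(1+e^\ell)$.

**Lemma 1.** *Let censoring be log-logistic with $\nu^*<1$, $\beta^*>0$, $\eta_2^*>0$ and $\alpha^*\eta_2^*\ne\beta^*\eta_1^*$. Then (C1) holds. If (C2) holds, then so does (C3), unless the graph of $\Lambda^*$ over $J$ lies on one curve of a five-parameter family of analytic curves determined by $\theta^*$. Constant baseline hazards are never exceptional.*

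For example, take $\bar\tau=2$, $\Lambda^*(t)=t$, $\alpha^*=0$, $\beta^*=\eta_2^*=1$, $\eta_0^*=\eta_1^*=-1/2$ and $\nu^*=1/2$. Then $D^*(1,z,x)=x-L(1+z-2x)$ is negative at $x=0$ and positive at $x=1$. Hence (C1)–(C3) hold for a short interval $J$ around $1$.

## 4 Estimation

Split the sample into three equal parts, up to rounding, with empirical means $\mathbb P_1,\mathbb P_2,\mathbb P_3$. Let $C_\star,C_0,C_1$ be large constants, chosen in that order, and put
$$N=np^2,\quad \varepsilon=N^{-1/2},\quad \delta_0=1/\xi_0,\quad b=(\log N/N)^{1/3},\quad a=C_0(\delta_0+b^2).$$
Divide $J$ into $\lceil1/b\rceil$ equal blocks $J_j$. Take a grid of $O(N)$ points in $J$, with mesh at most $1/N$, that contains the block endpoints. Fix a nondegenerate closed interval $I_+$ ending at $1$ on which $D^*>0$ for all $t\in J$ and both $z$.

We say that $Q\in\mathcal P$ *fits $f$ on part $i$ with tolerance $s$* if $|\mathbb P_if-E_Qf|\le2C_\star s$. To ensure measurability, we select the first fitting model from a fixed countable subset of $\mathcal P$ whose observed laws are dense in total variation. If a selection fails, we return $\theta^*$.

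### 4.1 A first pilot

Choose $\tilde P$ that fits the following functions on part 1.

**(S1)** $\omega1\{Y>t,Z=z,X\in I\}$, $1\{Y>t\}$ and $1\{Y\le t,\Delta_1=\Delta_2=0\}$, for all $t\ge0$, both $z$ and all intervals $I$, with tolerance $n^{-1/2}$.

**(S2)** $\omega\Delta_11\{s<Y\le t,Z=0,X\in I_+\}$, for all grid points $s<t$ in a common block, with tolerance $(b\log N/n)^{1/2}$.

### 4.2 Estimating the width and position of the edges

Tildes and hats denote the quantities belonging to $\tilde P$ and $\hat P$. Choose $\hat P$ that fits (S1) and (S2) on part 1, and the following functions on part 2.

**(S3)** $\omega\Delta_21\{Y\in J,Z=0,X>\tilde x_0(Y)\}$, with tolerance $n^{-1/2}$.

**(S4)** $\omega\Delta_21\{Y\in J_j,Z=z,\ ka<X-\tilde x_z(Y)\le(k+1)a\}$, for all $j,z$ and all integers $k$, with tolerance $(ab\log N/n)^{1/2}$.

### 4.3 Estimating the parameter of interest

The last step uses a strip around the estimated edges, with half-width
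$$h=\begin{cases}\delta_0,&\xi_0\le N^{1/3},\\ C_1(\delta_0\log N+b^2),&\xi_0>N^{1/3}.\end{cases}$$
Let $\sigma(y)=1/(1+e^{-y})$, $K=q_2/\sigma(-m/\delta)$ and $\chi=1\{|\hat m|\le h\}$. Define
$$B_z(t)=(2z-1)\,\hat\Gamma(t)\,\frac{\partial_x\hat D\{t,z,\hat x_z(t)\}}{\hat w\{\hat x_z(t)\}},\qquad \hat\kappa=\tanh\frac{h}{2\hat\delta},\qquad \hat H=\hat\kappa\int_J\hat S_A\,\hat\Gamma\hat\Gamma^\top dt.$$
The following function compares predicted and observed censoring in the strip:
$$\psi(O)=\frac\omega p\Big[\int_JB_Z(t)\hat S_A(t)\{\chi\,\sigma(-\hat m/\hat\delta)\}(t,Z,X)\,dt-\Delta_21\{Y\in J\}B_Z(Y)\frac{\chi}{\hat K}(Y,Z,X)\Big].$$
Our estimator is $\check\theta=\hat\theta+\hat H^{-1}\mathbb P_3\psi$, with first component $\check\alpha$.

## 5 Asymptotic properties

In the results below, $r$ is any sufficiently small fixed radius. The bounds hold for all $p\in(0,1/2]$, $\xi_0\ge1/r$ and $N\ge N_0$. The positive constants $c,C,N_0$ do not depend on $(n,p,\xi_0)$.

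**Theorem 1.** *Under (C1),*
$$R_n\ge c\{(N\xi_0)^{-1/2}+N^{-5/6}\}.$$
*This remains true if everything except $\alpha$ and $\lambda$ is known, and $\lambda$ is Lipschitz with a sufficiently large fixed constant.*

**Theorem 2.** *Under (C1)–(C3),*
$$R_n\le C\begin{cases}(N\xi_0)^{-1/2},&\xi_0\le N^{1/3},\\ (N\xi_0)^{-1/2}(\log N)^{1/2}+N^{-5/6}(\log N)^{1/3},&\xi_0>N^{1/3},\end{cases}$$
*and $\check\alpha$ attains this bound.*

Let $R_n^{\rm or}$ be the minimax error over $\mathcal P$ of an oracle that observes $n$ copies of $(T,G,Z,X,W)$. This oracle sees every duration and every compliance type, but no censoring times.

**Corollary 1.** *Under (C1)–(C3), if $\xi_0\le N^{1/3}$, then $R_n\le C(p\xi_0)^{-1/2}R_n^{\rm or}$.*

The dependence need not vary with $n$ for this comparison. The next theorem shows that (C3) cannot simply be dropped.

**Theorem 3.** *For Weibull censoring under (C1) and (C2), we have $cN^{-1/2}\le R_n\le CN^{-1/2}$.*

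These results are compatible with root-$n$ asymptotics at each fixed $\xi$. We do not determine whether the logarithmic factors in Theorem 2 are necessary. The threshold $1/r$ is not explicit, so we make no numerical claim about the JTPA data. Our estimator serves to establish the rate: it uses the neighbourhood, $\xi_0$ and the order of $p$, and it relies on correct specification of the complier model.

# Supplementary Material

We write $\lesssim$, $\asymp$ and $O(\cdot)$ for bounds that are uniform in $(n,p,\xi_0)$ and over $\mathcal P$. The constants $c,C$ may change between occurrences. In Section B, $\|\cdot\|$ is the supremum norm over $J$ for functions of time, and over $[0,1]$ for functions of $x$.

## A Crossing curves and the Frank copula

### Proof of Lemma 1

We omit stars. We have $\partial_xD=\beta+L'(\ell)\eta_2/\nu>0$. Since $\nu<1$, the density $f_C$ is bounded, and $D=(1-1/\nu)\log t+O(1)\to\infty$ as $t\to0$. This proves (C1).

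Let $\ell_z$ be the value of $\ell$ on the curve $x_z$. Put $k=\beta\nu/\eta_2>0$ and $\mu=\alpha-\beta\eta_1/\eta_2\ne0$. The crossing equations read
$$L(\ell_z)+k\ell_z=g(t)+(\beta/\eta_2)(\log t-\eta_0)+\mu z.$$
The map $\ell\mapsto L(\ell)+k\ell$ is an analytic bijection of $\mathbb R$ with derivative greater than $k$. Thus $\ell_0$ is strictly increasing in $t$, and $d=\ell_1-\ell_0$ extends to a bounded, nowhere vanishing analytic function of $\ell_0\in\mathbb R$. Also, $x_1-x_0=-(\eta_1+\nu d)/\eta_2$.

Since $\partial_\eta\varphi=-\nu^{-1}L'(\ell)(1,z,x,\ell)$, a failure of (C3) gives a nontrivial relation on $J$ of the form
$$c_1+c_2d+c_3L'(\ell_0)+c_4L'(\ell_1)+c_5\{\ell_1L'(\ell_1)-\ell_0L'(\ell_0)\}+c_6\{x_1L'(\ell_1)-x_0L'(\ell_0)\}=0.\tag{2}$$

Suppose first that $c_6=0$. By analyticity, (2) holds for all real $\ell_0$. As $\ell\to\infty$, we have $L(\ell)=\log\ell+O(e^{-\ell})$ and $L'(\ell)=1/\ell+O(e^{-\ell})$. Put $s=\ell_1/\ell_0$. Then $d$ equals $d(s)=(\mu-\log s)/k$ up to an exponentially small error, and $|s-1|\asymp1/\ell_0$. Multiplying (2) by $d$ shows that
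$$c_1d(s)+c_2d(s)^2+c_3(s-1)+c_4(1-1/s)$$
vanishes to infinite order at $s=1$, and hence identically. The functions $1,\log s,\log^2s,s,1/s$ are linearly independent, so $c_1=\dots=c_4=0$. As $\ell_0\to-\infty$, the factor multiplying $c_5$ tends to $\mu/(1+k)\neq0$. Hence $c_5=0$, a contradiction.

We may therefore take $c_6=1$. The function $L'$ is strictly decreasing, because $L'(\ell)=-v/\log(1-v)$ with $v=\sigma(\ell)$. So (2) expresses $x_0$ as an analytic function of $\ell_0$ determined by $(c_1,\dots,c_5)$. The same is then true of
$$(\log t,\ g)=(\nu\ell_0+\eta_0+\eta_2x_0,\ L(\ell_0)-\beta x_0).$$
This is the exceptional family.

If $\lambda$ is constant, then $g-\log t$ is constant, so $x_0=\{L(\ell_0)-\nu\ell_0\}/(\beta+\eta_2)+\text{const}$. Again (2) extends to all real $\ell_0$. Apply the implicit function theorem to $kd+\log(1+d/\ell_0)=\mu$. It shows that, as $\ell_0\to\infty$, $d$ is a power series in $1/\ell_0$ up to an exponentially small error. The same holds for every term in (2), except a nonzero multiple of
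$$L(\ell_0)\{L'(\ell_1)-L'(\ell_0)\}\sim-(\mu/k)\,\ell_0^{-2}\log\ell_0.$$
This term cannot be cancelled, so (C3) holds. ∎

**Lemma 2.** *Fix $c_0\in(0,1/2)$ and let $\delta$ be sufficiently small.*

*(a) For $u,v\in[0,1-c_0]$, the first derivatives of $\zeta_1,\zeta_2$ in $(u,v)$ are $O(\delta^{-1}e^{-|m|/\delta})$.*

*(b) For $u,v\in[c_0,1-c_0]$,*
$$1-\zeta_1=\sigma(m/\delta)(1+\rho_1),\qquad 1-\zeta_2=\sigma(-m/\delta)(1+\rho_2),$$
$$S=1-\max(u,v)-\delta\log(1+e^{-|m|/\delta})+\rho_0,$$
*where the $\rho_k$ and their first derivatives in $(u,v,\delta)$ are $O(e^{-c/\delta})$.*

*Proof.* Let $Q=e^{\xi u}+e^{\xi v}-e^{\xi(u+v-1)}-1$. Direct calculation gives
$$1-\zeta_1=\frac{e^{\xi u}(1-e^{-\xi(1-v)})}{Q},\qquad S=1-\delta\log\frac{Q}{1-e^{-\xi}},$$
$$\partial_u\zeta_1=-\frac{\xi e^{\xi u}(1-e^{-\xi(1-v)})(e^{\xi v}-1)}{Q^2},\qquad \partial_v\zeta_1=\frac{\xi(1-e^{-\xi})e^{\xi(u+v)}}{Q^2}.$$
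The formulas for $\zeta_2$ follow by symmetry. Since $Q=e^{\xi u}(1-e^{-\xi(1-v)})+e^{\xi v}-1$, and symmetrically, we have $Q\gtrsim e^{\xi\max(u,v)}$. This gives (a). Part (b) follows from
$$\frac{Q}{e^{\xi u}+e^{\xi v}}=1-\{e^{-u/\delta}+e^{-(1-v)/\delta}\}\sigma(m/\delta).\qquad∎$$

In particular, each $\rho_k$ is Lipschitz in $(u,v,\delta^2)$ for $\delta\le r$, with a constant that tends to zero with $r$.

We also record some consequences of (C1), (C2) and compactness. They hold for small $r$, uniformly in $t\in J$ and in the values $(\theta,g(t))$ allowed by (A5).

- The quantities $u$, $v$ and $x_z$ stay away from $0$ and $1$, and $\partial_xD\ge c$.
- The ratio $m/D$ is smooth and positive. Hence $|m|\asymp|x-x_z(t)|$, and $\partial_xm\ge c$ when $|x-x_z(t)|\le c$.
- The function $K=f_C(1+\rho_2)$ is bounded above and away from zero, and is Lipschitz in $(x,\theta,g(t),\delta^2)$.
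- By (A4), $g$ and $x_z$ are uniformly Lipschitz on $J$.
- Under (C3), the smallest eigenvalue of $\int_J\Gamma\Gamma^\top dt$ is at least $c$.

## B The upper bounds

Let $\mathcal E$ be the event that the true model $P$ fits (S1)–(S4) with $C_\star$ in place of $2C_\star$. For large $C_\star$, it has probability at least $1-\gamma/2$, for the following reasons.

The functions in (S1) are indicators of VC classes multiplied by fixed bounded functions, so their expected maximal deviation is $O(n^{-1/2})$. Given part 1, Chebyshev's inequality handles (S3). The families (S2) and (S4) contain $O(N^2)$ bounded functions, with variances $O(b)$ and $O(ab)$ respectively. Both $nb$ and $nab$ are at least $\log N$, so Bernstein's inequality and a union bound apply, with $C_\star$ independent of $C_0$.

On $\mathcal E$, both selections succeed.

**Lemma 3.** *Assume (C1) and (C2). Suppose that the components of $\partial_\eta\varphi_{\eta^*}$ are linearly independent on $\{t\in J,\ D^*<0\}$. If two models $P,\tilde P$ fit (S1) and (S2) on the same data, then*
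$$|\theta-\tilde\theta|+\|g-\tilde g\|+|\delta^2-\tilde\delta^2|+\|S_A-\tilde S_A\|+\sup_I\Big|\int_I(w-\tilde w)\Big|\lesssim\varepsilon.$$
*Moreover, $\|w-\tilde w\|\lesssim\varepsilon^{1/2}$, and $x_z-\tilde x_z$ has oscillation $O(b^2)$ on each block.*

The independence assumption follows from (C3), since a relation on $\{D^*<0\}$ extends to the crossing curves by continuity. It also holds for Weibull censoring, where the gradient is proportional to $(1,z,x,\ell)$.

*Proof. Step 1: the design.* By (A2),
$$-\log S_A(t)=\int_0^t\frac{dP(Y\le s,\Delta_1=\Delta_2=0)}{P(Y>s)}.$$
Integration by parts and (S1) give $\|S_A-\tilde S_A\|\lesssim n^{-1/2}\le\varepsilon$. Taking $t=0$ in (S1) and using (1) gives $|\int_I(w-\tilde w)|\lesssim\varepsilon$. Since $w-\tilde w$ is Lipschitz, intervals of length $\varepsilon^{1/2}$ give $\|w-\tilde w\|\lesssim\varepsilon^{1/2}$.

Integration by parts also shows that replacing $\tilde w$ by $w$ costs $O(\varepsilon)$ in any integral against a function with uniformly bounded supremum and variation. Hence (S1) yields
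$$\Big|\int_I(S-\tilde S)(t,z,x)\,w(x)\,dx\Big|\lesssim\varepsilon\qquad\text{for all }t\in J,\ z,\ I.\tag{3}$$

*Step 2: the parameters.* Put $d=|\theta-\tilde\theta|+\|g-\tilde g\|$. With $y=|m|/\delta$, Lemma 2 gives
$$-\partial_\delta S=\log(1+e^{-y})+y/(1+e^y)+O(e^{-c/\delta}).$$
The set $\{x:y\le1\}$ has length of order $\delta$, so $-\partial_\delta\int_0^1Sw\,dx\gtrsim\delta$. As $S$ is 1-Lipschitz in each of $u$ and $v$, (3) implies
$$|\delta^2-\tilde\delta^2|\lesssim\varepsilon+d.\tag{4}$$

Now take a fixed interval $I$ on which $|D^*(t,z,\cdot)|\ge c$. There, $S-1+\max(u,v)$ is Lipschitz in $(u,v,\delta^2)$ with a constant $\kappa_r$ that tends to zero with $r$. By (3), (4) and the mean value theorem for integrals, $I$ contains a point at which
$$|\max(u,v)-\max(\tilde u,\tilde v)|\lesssim\varepsilon+\kappa_rd.\tag{5}$$

Apply (5), for every $t\in J$, to two separated subintervals of $I_+$ in arm 0 and to one in arm 1. On these intervals the maximum is $u$. Inverting $F$ gives
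$$|\alpha-\tilde\alpha|+|\beta-\tilde\beta|+\|g-\tilde g\|\lesssim\varepsilon+\kappa_rd.$$

Next choose $\dim(\eta)$ points of $\{t\in J,D^*<0\}$ at which the gradients $\partial_\eta\varphi_{\eta^*}$ form an invertible matrix. Apply (5) to short fixed intervals around them, where the maximum is $v$. The matrix of gradients at the resulting points, averaged between $\eta$ and $\tilde\eta$, has a bounded inverse. Thus $|\eta-\tilde\eta|\lesssim\varepsilon+\kappa_rd$.

For small $r$ we conclude that $d\lesssim\varepsilon$. Together with (4), this proves the first assertion.

*Step 3: oscillations.* In arm 0, define
$$V(t)=S_A(t)\int_{I_+}F'\{g(t)+\beta x\}(1-\zeta_1)w\,dx,\qquad U(t)=\int_{t_1}^tV\,dg.$$
On $I_+$ we have $m\ge c$. Lemma 2 and the preceding steps therefore show that $V\asymp1$, that $V$ has uniformly bounded variation, and that $\|V-\tilde V\|\lesssim\varepsilon$.

The expectations in (S2) are $p\{U(t)-U(s)\}$. Hence $U-\tilde U$ has oscillation $O\{(b\log N/N)^{1/2}+1/N\}=O(b^2)$ on each block. Now
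$$d(g-\tilde g)=V^{-1}d(U-\tilde U)+(V^{-1}-\tilde V^{-1})\,d\tilde U.$$
Integration by parts bounds the oscillation of $g-\tilde g$ on a block by $O(b^2+\varepsilon b)=O(b^2)$.

Finally, $D\{t,z,\tilde x_z(t)\}$ equals $(g-\tilde g)(t)$ plus a function whose size and Lipschitz constant are $O(\varepsilon)$. It also equals $\tilde x_z(t)-x_z(t)$ times a Lipschitz function bounded away from zero. This gives the last assertion. ∎

**Lemma 4.** *Under (C1)–(C3), on $\mathcal E$,*
$$|\delta-\hat\delta|\lesssim\varepsilon,\qquad \varepsilon_1:=|\theta-\hat\theta|+\|g-\hat g\|\lesssim\min(\varepsilon,a).$$

*Proof.* Lemma 3 applies to each pair among $P,\tilde P,\hat P$. The expectation of (S3) under $P$, divided by $p$, is
$$\int_JS_A\int_{x>\tilde x_0(t)}K\sigma(-m/\delta)\,w\,dx\,dt.$$
In the corresponding expression for $\hat P$, replace $\hat w,\hat S_A,\hat K,\hat m$ successively by $w,S_A,K,m$. Then replace $\tilde x_0$ by $x_0$ in both expressions. Each replacement costs $O(\varepsilon)$. For $\hat w$ and $\hat m$, this uses $\int\delta^{-1}\sigma'(m/\delta)\,dx\lesssim1$, which holds uniformly in the parameters. Therefore
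$$\Big|\int_JS_A\int_{x>x_0(t)}K\{\sigma(-m/\delta)-\sigma(-m/\hat\delta)\}w\,dx\,dt\Big|\lesssim\varepsilon.$$
On this domain, $\partial_\delta\sigma(-m/\delta)=m\delta^{-2}\sigma'(m/\delta)$ is nonnegative. It is at least $c/\delta$ on the set $\{\delta\le m\le2\delta\}$, whose length is of order $\delta$. Hence $|\delta-\hat\delta|\lesssim\varepsilon$.

For large $C_0$, both $x_z-\tilde x_z$ and $\hat x_z-\tilde x_z$ oscillate by at most $a/2$ on each block. Suppose that $x_z-\hat x_z>5a$ somewhere in $J_j$. Then an entire cell of (S4) lies in the region $\hat x_z(t)+a\le x\le x_z(t)$.

The expectation for this cell is at least $c\,pab$ under $P$, and at most $Ce^{-cC_0}pab$ under $\hat P$. Since both models fit (S4), the difference is at most
$$4C_\star(ab\log N/n)^{1/2}=4C_\star p\,a^{1/2}b^2\le4C_\star C_0^{-1/2}pab.$$
This is a contradiction for large $C_0$. Exchanging the two models gives $\|x_z-\hat x_z\|\le5a$.

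A Taylor expansion in $\theta$ now shows that
$$(g-\hat g)(t)+\partial_\theta\hat D\{t,z,\hat x_z(t)\}^\top(\theta-\hat\theta)=O(a+\varepsilon^2)=O(a).$$
Subtracting the two arms gives $\|\hat\Gamma^\top(\theta-\hat\theta)\|\lesssim a$. By (C3), $|\theta-\hat\theta|\lesssim a$, and then $\|g-\hat g\|\lesssim a$. ∎

**Lemma 5.** *Under (C1)–(C3), on $\mathcal E$ and conditionally on parts 1 and 2,*
$$E_P\psi=\hat H(\theta-\hat\theta)+O(\varepsilon h^{1/2}).$$

*Proof.* For fixed $(t,z)$, the strip $\{\chi=1\}$ is an interval $[x_-,x_+]$ of length $O(h)$. Since $|S_AK/\hat K-\hat S_A|\lesssim\varepsilon$, identity (1) gives
$$E_P\psi=\sum_z\int_JB_z\hat S_A\int_{x_-}^{x_+}\{\sigma(m/\delta)-\sigma(\hat m/\hat\delta)\}w\,dx\,dt+O(\varepsilon h).\tag{6}$$

Join $(\hat\theta,\hat g(t),\hat\delta)$ to $(\theta,g(t),\delta)$ by a line segment indexed by $s\in[0,1]$. Let a dot denote $\partial_s$, and let $x^s$ be the root of $m_s$. By Lemma 4, $\dot\delta$, $\dot m_s$ and $\partial_x\dot m_s$ are $O(\varepsilon)$.

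We also have $|m_s-\hat m|\le h/2$. If $\xi_0\le N^{1/3}$, this follows from $h\ge N^{-1/3}$ for large $N$. Otherwise it follows from $\varepsilon_1\lesssim a$ and the choice of $C_1$. As $h$ is small, $\partial_xm_s\ge c$ on the strip.

Substitute $y=m_s(x)/\delta_s$ and put $y_\pm=m_s(x_\pm)/\delta_s$. Then
$$\partial_s\int_{x_-}^{x_+}\sigma(m_s/\delta_s)\,w\,dx=\int_{y_-}^{y_+}\sigma'(y)(\dot m_s-y\dot\delta)\frac{w}{\partial_xm_s}\,dy.$$
Here $|x-x^s|\lesssim\delta_0|y|$ and $w$ is Lipschitz. Evaluating the functions of $x$ at $x^s$ therefore turns the right side into
$$\frac{w(x^s)}{\partial_xm_s(x^s)}\{\dot m_s(x^s)I_0-\dot\delta I_1\}+O(\varepsilon\delta_0),\qquad I_k=\int_{y_-}^{y_+}y^k\sigma'(y)\,dy.$$

At $s=0$, we have $I_0=\hat\kappa$ and $I_1=0$. Regard $I_0$ and $I_1$ as functions of $(m_s(x_-),m_s(x_+),\delta_s)$. Their partial derivatives are bounded by a constant times
$$h^{-1}\sup_{y\ge h/(2\delta_0)}(1+y)^3e^{-y}\lesssim h^{-1}e^{-h/(4\delta_0)}.$$
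Hence $|I_0-\hat\kappa|+|I_1|\lesssim\varepsilon h^{-1}e^{-h/(4\delta_0)}$.

At a root, $\dot m_s/\partial_xm_s=\dot D_s/\partial_xD_s$. Since $|x^s-\hat x_z|\lesssim\varepsilon$, integrating over $s$ shows that the inner integral in (6) equals
$$\hat\kappa\,\frac{w}{\partial_x\hat D}\big\{g-\hat g+\partial_\theta\hat D^\top(\theta-\hat\theta)\big\}\Big|_{x=\hat x_z(t)}+O\big(\varepsilon\delta_0+\varepsilon^2+\varepsilon^2h^{-1}e^{-h/(4\delta_0)}\big).$$
Multiply by $B_z\hat S_A$ and use $w/\hat w=1+O(\varepsilon^{1/2})$. The leading terms in $g-\hat g$ cancel between the two arms, leaving
$$E_P\psi=\hat H(\theta-\hat\theta)+O\big(\varepsilon h+\varepsilon^2+\varepsilon_1\varepsilon^{1/2}+\varepsilon^2h^{-1}e^{-h/(4\delta_0)}\big).$$

The first two errors are $O(\varepsilon h^{1/2})$ because $\varepsilon^2\le h\le1$. So is the third, because $\varepsilon_1\lesssim(\varepsilon a)^{1/2}$ and $a\lesssim h$. For the fourth, use $h^{3/2}\ge\varepsilon$ if $\xi_0\le N^{1/3}$. Otherwise use $e^{-h/(4\delta_0)}\le1/N\le h$, which holds for $C_1\ge4$. ∎

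### Proof of Theorem 2

The density of $X$ is bounded, as is the sub-density of $(Y,X)$ on $\{\Delta_2=1,Y\in J\}$. Since the strip has width $O(h)$, we get $E_P|\psi|^2\lesssim h/p^2$. Given parts 1 and 2, Chebyshev's inequality yields
$$|\mathbb P_3\psi-E_P\psi|\lesssim(h/N)^{1/2}$$
with probability at least $1-\gamma/2$.

The matrix $\hat H$ has a bounded inverse, by (C3), $\hat S_A\ge1/M$ and $\hat\kappa\ge\tanh(1/2)$. Lemma 5 therefore gives $|\check\theta-\theta|\lesssim(h/N)^{1/2}$ with probability at least $1-\gamma$. Substituting the value of $h$ proves the theorem. ∎

## C The lower bound

We first bound the divergence between two mixtures of Poisson processes.

**Lemma 6.** *Let $f_{k,y}$, for $k\in\{0,1\}$ and $y\in[0,1]$, be jointly measurable functions on a finite measure space, with values in $[c,C]$. Suppose that $n\|f_{k,y}-f_{k',y'}\|_2^2\le C$ for all indices. Let $\Pi_k$ be the mixture, over uniform $y$, of the Poisson processes with intensity $2nf_{k,y}$. With $d_y=f_{1,y}-f_{0,y}$,*
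$$\chi^2(\Pi_1,\Pi_0)\lesssim n\Big\|\int_0^1|d_y|\,dy\Big\|_2^2+\Big(n\sup_y\|d_y\|_1\,\sup_{y,y'}\|f_{0,y}-f_{0,y'}\|_\infty\Big)^2.$$

*Proof.* Put $\bar f=\exp\int_0^1\log f_{0,y}\,dy$ and $e_{k,y}=f_{k,y}-\bar f$, and define $\langle e,e'\rangle=2n\int ee'/\bar f$. Pointwise, $|e_{0,y}|\lesssim\int|f_{0,y}-f_{0,y'}|\,dy'$. Hence all inner products between the functions $e_{k,y}$ and $d_y$ are bounded.

Let $\mathcal L_{k,y}$ be the likelihood ratio with respect to the Poisson process of intensity $2n\bar f$, and let $\mathcal L_k=\int\mathcal L_{k,y}\,dy$. By Jensen's inequality and the definition of $\bar f$,
$$\mathcal L_0\ge\exp\Big(-2n\int\!\!\int_0^1e_{0,y}\,dy\Big)\ge c.$$
For the second inequality, note that $\log(f_{0,y}/\bar f)$ has mean zero in $y$. A Taylor expansion then gives $\int e_{0,y}\,dy\lesssim\int e_{0,y}^2\,dy$ pointwise.

Thus $\chi^2(\Pi_1,\Pi_0)\lesssim E(\mathcal L_1-\mathcal L_0)^2$ under the reference process. The exponential formula for Poisson processes gives $E\mathcal L_{k,y}\mathcal L_{k',y'}=\exp\langle e_{k,y},e_{k',y'}\rangle$. Write
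$$s_0=\langle e_{0,y},e_{0,y'}\rangle,\quad s_1=\langle d_y,e_{0,y'}\rangle,\quad s_2=\langle e_{0,y},d_{y'}\rangle,\quad s_3=\langle d_y,d_{y'}\rangle.$$
Then
$$E(\mathcal L_1-\mathcal L_0)^2=\iint e^{s_0}\{(e^{s_1}-1)(e^{s_2}-1)+e^{s_1+s_2}(e^{s_3}-1)\}\,dy\,dy'\lesssim\iint(|s_1s_2|+|s_3|)\,dy\,dy'.$$
The claim follows. ∎

### Proof of Theorem 1

It suffices to find two priors on $\mathcal P$, with $\alpha=\alpha^*$ and $\alpha=\alpha^*+s$, whose sample laws are at total variation distance less than $1-2\gamma$. The usual testing argument then gives $R_n\ge s/3$.

*Step 1: a submodel.* Fix $\beta=\beta^*$, $\eta=\eta^*$ and $\delta=\delta_0$. Let $X$ be uniform and independent of $G$. Give compliers probability $p$ and each of the other two types probability $(1-p)/2$. For noncompliers, let $T$ and $C$ be independent unit exponentials. With $A$ uniform on $(t_2,\bar\tau)$, Assumptions (A1)–(A3) hold.

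We give the statistician the more informative data with $A\equiv\bar\tau$. Observations with $W\ne Z$ carry no information about the parameters. On $\{W=Z\}$, use Lebesgue measure in $(t,x)$ for each event type, and Lebesgue measure in $x$ for survivors at $\bar\tau$. The observed density $f$ then lies in $[c,C]$. It is a fixed noncomplier term plus $pP(W=z\mid X=x)$ times $q_1$, $q_2$ or $S(\bar\tau)$.

Regard $q_1=\lambda e^{\alpha z+\beta x}(1-u)(1-\zeta_1)$ and $q_2$ as functions of the three numbers $(\alpha,g(t),\lambda(t))$, near their starred values. For $t\le t_0$, (C1) gives $\max(u,v)\lesssim|m|$. For $t>t_0$, we have $|m|\asymp|D|$. Also $|\partial_\alpha u|,|\partial_gu|\le u$. Lemma 2(a) therefore gives
$$|\partial_\lambda f|\lesssim p,\qquad|\partial_\alpha f|+|\partial_gf|\lesssim p\big(1+\delta^{-1}e^{-c|D|/\delta}1\{t_0<t<\bar\tau\}\big).\tag{7}$$

*Step 2: the case $\delta\ge N^{-2/3}$.* Keep $g=g^*$. Since $\partial_xD\ge c$ for $t\ge t_0$, (7) gives $\|\partial_\alpha f\|_2^2\lesssim p^2/\delta$. The Kullback–Leibler divergence between the two sample laws is thus $O(Ns^2/\delta)$. We may take $s=c(\delta/N)^{1/2}$, which is at least $cN^{-5/6}$ in this case.

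*Step 3: a prior for the case $\delta<N^{-2/3}$.* For the rest of this proof, put
$$b=N^{-1/3},\qquad a=b^2,\qquad s=c_1N^{-5/6}\le a,$$
where $c_1$ is small. Divide $(t_0,\bar\tau)$ into $\lceil1/b\rceil$ equal cells $I_j$. Let $I_j^+$ be the open interval obtained by extending $I_j$ by half its length on each side. Extended cells of the same parity are disjoint.

Choose smooth functions $\phi_j$ with values in $[0,1]$ that equal $1$ on $I_j$, vanish outside $I_j^+$, and satisfy $|\phi_j'|\lesssim b^{-1}$ and $|\phi_j''|\lesssim b^{-2}$. Under both priors, let
$$g=g^*+a\sum_jU_j\phi_j,$$
with independent uniform variables $U_j\in[0,1]$. Then $|g-g^*|\le2a$ and $\lambda=\lambda^*+O(b)$, and $\lambda$ is uniformly Lipschitz. For large $N$, these models belong to $\mathcal P$.

Replace the sample by a Poisson process with intensity $2nf$. It contains at least $n$ observations with probability tending to one, so it suffices to make the two mixed Poisson laws close.

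We change $\alpha^*$ to $\alpha^*+s$ in three stages: first at observation times in $(0,t_0]\cup\{\bar\tau\}$, then in the odd cells, and then in the even cells. The intermediate functions need not be probability densities, but they are valid intensities. By (7), the first stage costs $O(Ns^2)$ in squared Hellinger distance.

*Step 4: one block.* For the second stage, condition on the $U_j$ with even index. The process splits into independent pieces on the $I_j^+$ with odd index, and a remainder whose law does not change. We apply Lemma 6 to each piece, with $y=U_j$.

All configurations satisfy $|D-D^*|\le3a$. For any two of them,
$$|f-\tilde f|\lesssim p\,(b+e^{-c|D^*|/a}).$$
Where $|D^*|\le6a$, this holds because $q_1$ and $q_2$ are bounded. Elsewhere it follows from (7), $|D|\ge|D^*|/2$ and $\delta\le a$. At the atom $\bar\tau$, the difference is $O(pa)$. On one piece we therefore have
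$$\|f-\tilde f\|_\infty\lesssim p,\qquad n\|f-\tilde f\|_2^2\lesssim Nb(b^2+a)+Na^2\lesssim1.$$

The difference $d_y$ is supported on $I_j$, and (7) gives $\|d_y\|_1\lesssim psb$. On $I_j$, the function $D$ is affine in $y$ with slope exactly $a$. Integrating (7) over $y$ therefore replaces the peak of height $1/\delta$ by one of height $O(1/a)$. Treating $|D^*|>6a$ as above, we obtain
$$\int_0^1|d_y|\,dy\lesssim ps\,(1+a^{-1}e^{-c|D^*|/a})\,1\{t\in I_j\}.$$
Lemma 6 bounds the $\chi^2$ divergence on the piece by a constant times
$$Ns^2b/a+(Nsb)^2=2Ns^2b/a,$$
where we used $Nb=1/a$.

*Step 5: conclusion.* Squared Hellinger distance is bounded by the $\chi^2$ divergence and is subadditive over independent pieces. There are $O(1/b)$ pieces, so the second stage costs $O(Ns^2/a)=O(c_1^2)$. By convexity, this bound survives averaging over the even $U_j$. The third stage is the same with the parities exchanged.

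By the triangle inequality, the total variation distance between the two mixed Poisson laws is $O(c_1)$. Taking $c_1$ small gives $R_n\gtrsim N^{-5/6}$, which dominates $(\delta/N)^{1/2}$ in this case. ∎

## D The oracle comparison and Weibull censoring

### Proof of Corollary 1

Use the submodel of Step 1 above, with $g=g^*$. For the oracle, changing $\alpha^*$ to $\alpha^*+s$ affects only the treated compliers. The Kullback–Leibler divergence between the sample laws is at most $np(e^s-1-s)\lesssim nps^2$ for $s\le1$. Hence $R_n^{\rm or}\gtrsim(np)^{-1/2}$. The result follows from Theorem 2. ∎

### Proof of Theorem 3

Lemma 3 shows that the first pilot has error $O(N^{-1/2})$ with probability at least $1-\gamma$. This is the upper bound.

For the lower bound, use the same design and noncomplier laws as in Section C, with $g=g^*$ and $\delta=\delta_0$. Move along the path
$$\alpha=\alpha^*+s,\qquad\eta_1=\eta_1^*-\nu^*s.$$
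In arm 1, both cumulative hazards are multiplied by $e^s$, so $D$ does not change. The derivatives of $f_T$, $f_C$ and $S(\bar\tau)$ in $s$ are bounded.

For $t\le t_0$, we have $|\partial_su|+|\partial_sv|\le u+v\lesssim|m|$. Lemma 2(a) then gives $|\partial_s\zeta_k|\lesssim1$.

For $t>t_0$, we have
$$|\partial_sm|\le|F'(\varphi+D)-F'(\varphi)|\lesssim|m|.$$
Hence $|\partial_s\sigma(m/\delta)|\lesssim(|m|/\delta)e^{-|m|/\delta}\lesssim1$, and Lemma 2(b) again gives $|\partial_s\zeta_k|\lesssim1$.

Thus $|\partial_sf|\lesssim p$, uniformly in $\xi_0$. The Kullback–Leibler divergence between the sample laws is $O(Ns^2)$, and taking $s=cN^{-1/2}$ completes the proof. ∎
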